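\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\DeclareMathOperator{\Ex}{\mathbf{E}}
\DeclareMathOperator{\rank}{rank}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bids}{\boldsymbol{b}}
\newcommand{\types}{\boldsymbol{t}}
\newcommand{\states}{\boldsymbol{\theta}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Mye}{\mathrm{Mye}}

\title{The Price of Information Regulation\\ in Ad Auctions with Reticent Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

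\begin{abstract}
A strategically reticent bidder may misreport his value per conversion, and may garble, but not falsify, his data about the conversion rate. Wu, Badanidiyuru and Xu introduced this model and proposed \emph{information regulation}, under which each bidder's rate is estimated from his own data alone. They concluded that regulation makes truthfulness a dominant strategy at no cost in revenue. We show that this conclusion fails when data are correlated and bidders care about their actual conversions, and we determine the worst-case cost.

Call a mechanism regulated if it acts on the bids and the individual estimates without using the joint prior. For single-item ad auctions with $n$ bidders and $k$ states per bidder, we give an environment in which no regulated, dominant-strategy truthful, individually rational mechanism without subsidies guarantees more than $1/\min\{n,k\}$ of Myerson's revenue. An unregulated one earns all of it. This bound is exactly tight over the type distributions under which Myerson's auction gives utility convex in the conversion rate, and $1/\min\{n,k+1\}$ is attainable without that condition. The loss keeps its order under ex-post truthfulness, known marginal priors and deficit-free subsidies. In contrast, an auctioneer who uses the other bidders' data only to audit an estimate obtains dominant strategies and at least $3/4$ of Myerson's revenue.
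\end{abstract}

\section{Introduction}

An ad platform predicts conversions from data that advertisers choose to share. Wu, Badanidiyuru and Xu~\cite{WBX} model this choice with \emph{strategically reticent bidders}, who can lie about their types but can only coarsen their information. A mechanism is \emph{Incentive and Information Compatible} (IIC) if it induces both honest bids and full revelation.

Advertisers see the same users, so one advertiser's data can be informative about another's conversions. The last part of~\cite{WBX} considers a rule that forbids the auctioneer to exploit this. Theorem~7.3 there states that the rule turns every ex-post IIC mechanism into a dominant-strategy IIC one, and Corollary~7.5 deduces that the optimal revenue is preserved. If so, keeping advertisers' data in separate silos would be free.

However, cross-bidder inference also protects the auctioneer. A garbled signal gives an estimate that is correct on average over all impressions. It need not be correct on the impressions that the bidder \emph{wins}, since these are selected by his rivals' data. A bidder can therefore pool his good impressions with bad ones that he expects to lose, and buy the good ones at the pooled price.

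\begin{example}[Silence Pays under Regulation]\label{ex:intro}
Two bidders are known to value a conversion at $1$. A fair coin sets their conversion rates to $(3/4,\,0)$ on heads and to $(1/4,\,1)$ on tails. Each bidder observes his own rate. Myerson's auction sells to the higher estimated value and charges that value, so truthful bidders have utility $0$.

Suppose bidder~1 stays silent and bidder~2 reveals his rate. Without regulation, the auctioneer reads the coin from bidder~2's signal and bidder~1 still gets $0$. With regulation, bidder~1 is estimated at $1/2$. He wins exactly on heads and pays $1/2$ for an item worth $3/4$, so his expected utility is $1/8$.
\end{example}

The outcome is the same for the Expected- and the Simulated-Myerson auction of~\cite{WBX}. Hence their Theorem~7.3 and Corollary~7.5 do not hold for the payoffs defined in their Section~4.2 (we locate the gap in Section~\ref{sec:remarks}). One might hope that a better auction restores the claim, at least up to a constant factor. We show that none does.

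\subsection{Our Contributions}

We work in the ad auction model of~\cite{WBX}, with one item, $n$ bidders and at most $k$ states per bidder. A mechanism is \emph{regulated} if it is a fixed function of the bids and the individual posteriors, the same for every joint distribution of the bidders' data. Its \emph{guarantee} is the worst-case ratio of its revenue to the revenue of Myerson's auction with all signals public. Mechanisms are individually rational and, unless we say otherwise, never pay the bidders.

Our main result is a lower bound on the loss. There is an environment in which no regulated dominant-strategy IIC mechanism has guarantee above
\[
1/\min\{n,k\}
\]
(Theorem~\ref{thm:main}). When $k\ge n$, the best regulated auction is therefore no better, in the worst case, than discarding all bidders but a random one. The loss does not come from insisting on dominant strategies. If we ask only for ex-post IIC and tell the auctioneer the marginal priors, the guarantee can still be forced down to $\frac1n+\frac1{k-1}+\eta$ for any $\eta>0$. Letting her pay for data, without running a deficit, only changes $\frac1n$ to $\frac4n$ (Theorem~\ref{thm:expost}).

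We then show that the bound is tight. Call a type distribution \emph{proper} if a bidder's utility in Myerson's auction is convex in his conversion rate; the distribution in our lower bound is proper. For proper distributions we give a regulated dominant-strategy IIC mechanism with guarantee $1/\min\{n,k\}$. Without properness or regularity we obtain $1/\min\{n,k+1\}$ (Theorem~\ref{thm:upper}).

Finally, we give a black-box transformation that achieves the incentive goal of regulation. It computes the outcome from siloed estimates, and uses the joint prior only to cancel a sale whose estimate is contradicted by the other signals (Theorem~\ref{thm:audit}). This gives dominant-strategy IIC with all of Myerson's revenue for proper distributions, and with $3/4$ of it in general. The loss above is thus caused by regulation rather than by reticence.

\subsection{Discussions on Related Works}

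The closest work is~\cite{WBX}. We take from it the model, the notion of regulation, and the link between full revelation and convex utility. Bergemann et al.~\cite{BBD} let agents misreport both preferences and information, and recover efficiency through transfers that depend on data observed after the allocation. As in~\cite{WBX}, our payments depend on bids and signals only. We know of no earlier bound on the revenue cost of regulation with reticent bidders.

McMahan and Muralidharan~\cite{MM} showed that selection by an auction can make it impossible to calibrate predictions on the ads that are shown. Example~\ref{ex:intro} is a strategic use of this selection effect. In calibrated click-through auctions~\cite{BDP}, it is the seller who garbles the predictions. Externalities from correlated data and privacy limits on disclosure are studied in~\cite{BBG,KM}, in models of price discrimination.

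Our positive results borrow three ideas. Lemma~\ref{lem:overlap} is the double Markovity argument from information theory~\cite{CK}. The revenue analysis in Section~\ref{sec:upper} uses the split behind Ronen's lookahead auction~\cite{Ronen}. For proper distributions it uses the robustness of Myerson's auction to bidders who are scored incorrectly, as studied by Arsenis, Drosis and Kleinberg~\cite{ADK}.

\section{Preliminaries on Myerson's Auction}\label{sec:prelim}

Each type distribution $H_i$ is either a point mass or has a positive continuous density on a compact interval. We write $T_i\subseteq[0,\infty)$ for its support. Let $\varphi_i$ be the positive part of the ironed virtual value, with $\varphi_i(t)=t$ for a point mass. It is nondecreasing and satisfies $0\le\varphi_i(t)\le t$.

\begin{theorem}[Myerson~\cite{Myerson}]\label{thm:myerson}
If the values are $c_it_i$, with public $c_i\ge0$ and independent $t_i\sim H_i$, the optimal revenue is $\Ex[\max_i c_i\varphi_i(t_i)]$. For a single bidder it is attained by a posted price. Moreover, suppose that the indicator $a(t_i)$ of winning is a nondecreasing function of $\varphi_i(t_i)$ that vanishes when $\varphi_i(t_i)=0$. If the winner pays $c_i$ times the infimum of his winning bids in $T_i$, his expected payment is $\Ex[c_i\varphi_i(t_i)a(t_i)]$.
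\end{theorem}

Our auctions give each bidder a score and sell to the highest positive score, breaking ties by index. Fix bidder $i$, his type $t$ and the other scores, and let $y\ge0$ be the largest of those scores ($y=0$ if $n=1$). His set $\mathcal W$ of winning scores is $(y,\infty)$ or, if $y>0$, possibly $[y,\infty)$. With $\inf\emptyset=\infty$, define
\[
\beta(z)=\inf\{b\in T_i: z\varphi_i(b)\in\mathcal W\},\qquad f(z)=(t-\beta(z))_+ .
\]
A bidder with bid $b$ and estimated conversion rate $c$ is \emph{Myerson-priced with shade} $\xi\in(0,1]$ if his score is $\xi c\varphi_i(b)$ and he pays $c\beta(\xi c)$ upon winning. If $c$ is his true rate, bidding $t$ is optimal and yields utility $cf(\xi c)$.

\begin{definition}[Proper Distribution]
$H_i$ is proper if $c\mapsto cf(c)$ is convex on $[0,1]$ for every $t$ and $\mathcal W$.
\end{definition}

The name follows the proper mechanisms of~\cite{WBX}. Point masses are proper, since $f=0$. So is the uniform distribution on $[0,1]$, for which $cf(c)=(c(t-\frac12)-\frac y2)_+$. For other distributions, a random shade supplies the convexity.

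\begin{lemma}\label{lem:shade}
A Myerson-priced winner pays at least $y$. If $\xi$ is uniform on $(0,1]$, or if $H_i$ is proper and $\xi=1$, then $W(c)=\Ex_\xi[cf(\xi c)]$ is convex and $0\le W(c)\le(tc-y)_+$.
\end{lemma}
\begin{proof}
Every winning bid $b$ satisfies $cb\ge\xi c\varphi_i(b)\ge y$. This gives the first claim and the upper bound on $W$. For uniform $\xi$ we have $W(c)=\int_0^cf(z)\,dz$, which is convex because $\beta$ is nonincreasing and so $f$ is nondecreasing. In the other case convexity is the definition of properness.
\end{proof}

\section{A Model of Regulated Ad Auctions}\label{sec:model}

\subsection{Bidders and Their Information}

\noindent\textbf{Basic Setup.}
Bidder $i\in[n]$ has an independent type $t_i\sim H_i$ and a state $\theta_i$ in a set $\Theta_i$ with $|\Theta_i|\le k$. His value is $t_ic_i(\theta_i)$, where $c_i:\Theta_i\to[0,1]$ is the conversion rate. We call $(H_i,\Theta_i,c_i)_{i\in[n]}$ the \emph{environment}, and call it proper if every $H_i$ is. For a belief $s\in\Delta(\Theta_i)$, let $c_i(s)=\sum_\theta s(\theta)c_i(\theta)$. The point mass on $\theta$ is $e_\theta$.

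Bidder $i$ observes a signal, which we identify with the posterior $\sigma_i\in\Delta(\Theta_i)$ that it induces. An \emph{information structure} is a finitely supported distribution of $(\states,\bsigma)$, independent of the types, that satisfies the following assumptions of~\cite{WBX}.\footnote{(A1) underlies the Bayes formula in Section~3.2 of~\cite{WBX}. (A2) is stated there for pairs of bidders and used in the joint form given here.}
\begin{itemize}
\item[(A1)] Given $\states$, the signals are independent, and the law of $\sigma_i$ depends only on $\theta_i$.
\item[(A2)] Given $\sigma_i$, the state $\theta_i$ is independent of $\sigma_{-i}$.
\end{itemize}
We write $g$ for the joint prior of $\states$ and $g_i$ for its marginals. A structure is \emph{independent} if the pairs $(\theta_i,\sigma_i)$ are independent across bidders.

\medskip
\noindent\textbf{Bidder Behavior.}
Knowing $t_i$, bidder $i$ commits to a bid $b_i\in T_i$ and to a garbling, which maps $\sigma_i$ to one of finitely many messages using private randomness. As in the IIC definitions of~\cite{WBX}, the bid does not depend on the realized signal. The auctioneer sees $b_i$ and the posterior $s_i\in\Delta(\Theta_i)$ induced by the message. Thus $s_i=\Ex[\sigma_i\mid s_i]$, and (A2) gives
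\begin{equation}\label{eq:suff}
\Pr(\theta_i=\cdot\mid\sigma_i,\s)=\sigma_i .
\end{equation}

\subsection{Regulated Mechanisms}

A mechanism consists of measurable allocation probabilities $x_i(\bids,\s)\ge0$ with $\sum_ix_i\le1$, and payments $p_i(\bids,\s)\ge0$. The payoff of bidder $i$ is
\begin{equation}\label{eq:payoff}
\Ex\big[t_ic_i(\theta_i)\,x_i(\bids,\s)-p_i(\bids,\s)\big].
\end{equation}
A bidder is \emph{truthful} if $b_i=t_i$ and $s_i=\sigma_i$. On a given structure, a mechanism is \emph{dominant-strategy IIC} if truthfulness maximizes~\eqref{eq:payoff} for every bidder and type, against all bids and garblings of the others. It is \emph{ex-post IIC} if this holds against truthful opponents of all types. It is \emph{individually rational} (IR) if $p_i(\types,\bsigma)\le t_ic_i(\sigma_i)x_i(\types,\bsigma)$ for all $i$, all $\types$ and all $\bsigma$ of positive probability.

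The benchmark is the optimal revenue when the signals are public,
\[
\OPT=\Ex[\Mye(\bsigma)],\qquad\text{where}\quad\Mye(\s)=\Ex_{\types}\big[\max_ic_i(s_i)\varphi_i(t_i)\big].
\]

\begin{definition}[Regulated Mechanism]\label{def:reg}
A regulated mechanism may depend on the environment but not on the information structure. It is IIC (in either sense) or IR if it is so on every structure. It has guarantee $\rho$ if its revenue from truthful bidders is at least $\rho\cdot\OPT$ on every structure.
\end{definition}

Any belief profile $\s$ is the only signal profile of some structure: take independent, uninformed bidders with priors $s_i$. Hence the IR condition and the guarantee of a regulated mechanism hold at every $\s$ separately.

\subsection{Additional Remarks on the Modeling}\label{sec:remarks}

First, Definition~7.2 of~\cite{WBX} requires the auctioneer's belief about $\theta_i$ to be $s_i$. For a lower bound, this must be turned into a restriction on $(x,p)$. By (A1),
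\begin{equation}\label{eq:bayes}
\Pr(\states\mid\s)\ \propto\ g(\states)\prod_j s_j(\theta_j)/g_j(\theta_j).
\end{equation}
A mechanism that could depend freely on $g$ could therefore carry out the forbidden inference internally. Definition~\ref{def:reg} removes this dependence and nothing else, so the outcome for one bidder may still depend arbitrarily on all bids and signals. It covers both meta mechanisms of~\cite{WBX} run on the siloed beliefs. Theorem~\ref{thm:expost} also allows dependence on the marginals $g_i$.

Second, \eqref{eq:payoff} is the payoff of~\cite[Section~4.2]{WBX}, where the item is valued conditionally on the whole profile $\s$. The proof of their Theorem~7.3 instead values it at $t_ic_i(s_i)$ for a bidder who garbles, and averages over $s_i$ and $s_{-i}$ independently. This agrees with~\eqref{eq:payoff} on independent structures, but not in Example~\ref{ex:intro}. Regulation changes the auctioneer's estimate, while the bidder's conversions stay what they are. Their welfare result for the regulated Vickrey auction (Corollary~7.4) remains true.

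\section{The Limits of Regulated Mechanisms}\label{sec:lower}

Both lower bounds use one environment. Every bidder has the states $\{0,1,\dots,k-1\}$, and only state $0$ converts, so that $c(s)=s(0)$. All types are drawn from a distribution $H$ supported in $[0,1]$, with monopoly revenue $R=\Ex[\varphi(t)]>0$. The main case is $t\equiv1$, where $R=1$. We allow other $H$ to show that known types are not essential; the uniform distribution on $[0,1]$ has $R=1/4$. Note that $\Mye(\s)\ge R\max_ic(s_i)$.

\begin{theorem}\label{thm:main}
In this environment, if a regulated mechanism is dominant-strategy IIC and IR and has guarantee $\rho$, then
\[
\rho\le\frac1{R\cdot\min\{n,k\}} .
\]
\end{theorem}

\subsection{The Pooling Inequality}

Let $\bar p_i(\s)=\Ex_{\types}[p_i(\types,\s)]$. When $c(s_i)>0$, define the payment and the utility per unit of conversion rate,
\[
q_i(\s)=\bar p_i(\s)/c(s_i),\qquad u_i(\s)=\Ex_{\types}[t_ix_i(\types,\s)]-q_i(\s).
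\]
IR and feasibility give
\begin{equation}\label{eq:feas}
u_i(\s)\ge0,\qquad\sum_{i:\,c(s_i)>0}\big(u_i(\s)+q_i(\s)\big)\le1,\qquad\bar p_i(\s)\le0\ \text{ if }c(s_i)=0 .
\end{equation}
Since payments are nonnegative, $u_i$ and $q_i$ lie in $[0,1]$, and a bidder with rate zero pays nothing. We keep his payment in the next lemma because we will later allow subsidies.

\begin{lemma}[Pooling]\label{lem:pool}
Fix a structure and garblings for the bidders other than $i$, who bid their types. Suppose truthfulness is a best response for $i$ at every type profile. Let $\sigma$ and $o$ be values of $\sigma_i$ of positive probability, with $c(\sigma)>0=c(o)$. Let $\nu$ and $\nu'$ be the laws of $s_{-i}$ given $\sigma_i=\sigma$ and given $\sigma_i=o$. Then for $\alpha\in(0,1)$ and $s=\alpha\sigma+(1-\alpha)o$,
\[
\Ex_\nu u_i(\sigma,\cdot)\ \ge\ \Ex_\nu u_i(s,\cdot)+(1-\alpha)\Big(\Ex_\nu q_i(s,\cdot)-\Ex_{\nu'}q_i(s,\cdot)+\frac{\Ex_{\nu'}\bar p_i(o,\cdot)}{c(s)}\Big).
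\]
\end{lemma}
\begin{proof}
Take $\gamma>0$ small. Let bidder $i$ bid his type, send a common message on mass $\gamma\alpha$ of the event $\{\sigma_i=\sigma\}$ and on mass $\gamma(1-\alpha)$ of the event $\{\sigma_i=o\}$, and reveal $\sigma_i$ otherwise. The common message has posterior $s$, and the other posteriors are unchanged. We compare the two payoffs on the pooled event using~\eqref{eq:suff}, average over $\types$ and divide by $\gamma$:
\begin{align*}
&\alpha c(\sigma)\Ex_\nu u_i(\sigma,\cdot)-(1-\alpha)\Ex_{\nu'}\bar p_i(o,\cdot)\\
&\qquad\ge\ \alpha\Ex_\nu\big[c(\sigma)\big(u_i(s,\cdot)+q_i(s,\cdot)\big)-c(s)q_i(s,\cdot)\big]-(1-\alpha)c(s)\Ex_{\nu'}q_i(s,\cdot).
\end{align*}
Dividing by $c(s)=\alpha c(\sigma)$ and rearranging gives the claim.
\end{proof}

In words, suppose the diluted signal $s$ pays more against weak rivals ($\nu$) than against strong ones ($\nu'$). Then almost all of the difference must be left as rent to the undiluted signal. Such rents add up along a chain of dilutions, and $k$ states allow a chain of $k$ signals. The auctioneer can avoid a rent only by charging the diluted signal against strong rivals too, and by IR this uses up part of the item.

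\subsection{Proof of Theorem~\ref{thm:main}}

Let $d=\min\{n,k\}$. If $d=1$, the claim follows at the profile $(e_0,\dots,e_0)$, where the revenue is at most $1$. So let $d\ge2$. We index $d$ \emph{active} bidders by $\mathbb Z_d=\{0,\dots,d-1\}$. Any other bidder has state $1$ and signal $e_1$ throughout, pays nothing, and is omitted from the notation.

\medskip
\noindent\textbf{The construction.}
Fix $\eps\in(0,1/2)$. For each integer $L\ge1$, define a chain of beliefs by
\[
z^L_0=e_0,\qquad z^L_1=\eps^{dL}e_0+(1-\eps^{dL})e_1,\qquad z^L_m=\eps z^L_{m-1}+(1-\eps)e_m\quad(2\le m\le d-1).
\]
The belief $z^L_m$ has support $\{0,\dots,m\}$ and puts mass at least $1-\eps$ on state $m$. For $m\ge1$, its conversion rate is $\eps^{dL+m-1}$.

We arrange each chain in a Latin square. For $j\in\mathbb Z_d$, let $S^{L,j}$ be the profile in which bidder $h$ holds $z^L_{(h-j)\bmod d}$. In particular, bidder $j$ holds $e_0$. Let
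\[
Q_L=\sum_{j\in\mathbb Z_d}\ \sum_{h\ne j}q_h(S^{L,j})\in[0,d].
\]
These payments will appear once as avoided rent and once as used supply, and the two appearances will cancel. Fix $L$ and an active bidder $i$, and let $y=S^{L+1,i}_{-i}$.

\medskip
\noindent\textbf{Step 1: bidder $i$ must be charged against $y$.}
For every $m\in\{0,\dots,d-1\}$, each rate in $y$ is at most $\eps^{dL+d}\le\eps\,c(z^L_m)$. By~\eqref{eq:feas}, the rivals together pay at most $\eps\,c(z^L_m)$ at the profile $(z^L_m,y)$. The revenue there is at least $\rho R\,c(z^L_m)$, so
\begin{equation}\label{eq:charge}
q_i(z^L_m,y)\ge\rho R-\eps .
\end{equation}

\noindent\textbf{Step 2: each link of the chain creates a rent.}
Fix $m\in\{1,\dots,d-1\}$ and let $y'=S^{L,i-m}_{-i}$, so that $(z^L_m,y')=S^{L,i-m}$. We claim that
\begin{equation}\label{eq:link}
u_i(z^L_{m-1},y)\ \ge\ u_i(z^L_m,y)+q_i(z^L_m,y)-q_i(S^{L,i-m})-9d\eps .
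\end{equation}

To see this, toss a fair coin. On heads, draw $\theta_i\sim z^L_{m-1}$ and $\theta_h\sim y_h$ for $h\ne i$, independently. On tails, set $\theta_i=m$ and draw $\theta_h\sim y'_h$ independently. Bidder $i$ observes whether $\theta_i=m$. This reveals the coin, and his signal is $z^L_{m-1}$ or $e_m$. Every other bidder observes his own state. Each signal is a function of its owner's state, so (A1) holds. Assumption (A2) is trivial for $h\ne i$, and it holds for $i$ because the states are independent given the coin.

Let each active $h\ne i$ garble as follows. In state $\theta$ he sends one message with probability $y_h(\theta)/(y_h(\theta)+y'_h(\theta))$, and a second message otherwise. His prior is $(y_h+y'_h)/2$, so the two messages have posteriors exactly $y_h$ and $y'_h$. These beliefs put mass at least $1-\eps$ on the states $h-i$ and $h-i+m$ modulo $d$, respectively, and these states are distinct. Therefore
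\[
\Pr(s_h\ne y_h\mid\text{heads})=\Pr(s_h\ne y'_h\mid\text{tails})=\sum_\theta\frac{y_h(\theta)y'_h(\theta)}{y_h(\theta)+y'_h(\theta)}\le\sum_\theta\min\{y_h(\theta),y'_h(\theta)\}\le2\eps,
\]
where the sums range over states of positive probability.

By dominant-strategy IIC, Lemma~\ref{lem:pool} applies with $\sigma=z^L_{m-1}$, $o=e_m$, $s=z^L_m$ and $\alpha\le\eps$. We have shown that $\nu(y)$ and $\nu'(y')$ are at least $1-2d\eps$. The $\bar p_i$ term is zero, and $u_i,q_i\in[0,1]$. Replacing each of the four remaining expectations by its value at $y$ or $y'$ costs at most $2d\eps$. Replacing $1-\alpha$ by $1$ costs at most $\eps$. This proves~\eqref{eq:link}.

\medskip
\noindent\textbf{Step 3: the rents must fit into one item.}
Sum~\eqref{eq:link} over $m=1,\dots,d-1$, add $q_i(z^L_0,y)$ to both sides, and use~\eqref{eq:charge} and $u_i(z^L_{d-1},y)\ge0$. Since $(z^L_0,y)=S^{L+1,i}$, we obtain
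\[
u_i(S^{L+1,i})+q_i(S^{L+1,i})\ \ge\ d\rho R-\sum_{j\ne i}q_i(S^{L,j})-9d^2\eps .
\]
By~\eqref{eq:feas}, the left side is at most $1-\sum_{h\ne i}q_h(S^{L+1,i})$. Summing over the active bidders $i$ gives
\[
d^2\rho R\ \le\ d+Q_L-Q_{L+1}+9d^3\eps .
\]
Averaging over $L=1,\dots,N$ yields $d^2\rho R\le d+d/N+9d^3\eps$. Letting $N\to\infty$ and $\eps\to0$ proves $\rho R\le1/d$. \qed

\subsection{Ex-post IIC, Known Marginals and Subsidies}

The proof above uses opponents who garble, and priors that vary with $L$. The next theorem needs neither. It also shows that the loss occurs on a fixed structure with independent data, which the auctioneer may know in advance. It is enough that her incentives must withstand correlation.

\begin{theorem}\label{thm:expost}
In the same environment, let $n,k\ge2$ and $\eta>0$. There is an independent structure $\mathcal I$ with the following property. If a single mechanism is ex-post IIC and IR on every structure with the same marginal priors as $\mathcal I$, then its revenue on $\mathcal I$ is at most
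\[
\frac1R\Big(\frac1n+\frac1{k-1}+\eta\Big)\OPT .
\]
If payments may be negative, but have a nonnegative sum at every truthful profile, the same holds with $4/n$ in place of $1/n$.
\end{theorem}

The proof applies Lemma~\ref{lem:pool} along a single chain and is deferred to Appendix~\ref{app:expost}.

\section{The Random-Rank Auction}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Every environment has a regulated mechanism that is dominant-strategy IIC and IR, with guarantee $1/\min\{n,k+1\}$. Every proper environment has one with guarantee $1/\min\{n,k\}$.
\end{theorem}

The guarantee $1/n$ is simple. Choose a bidder $i$ uniformly, and let $r_i$ be a monopoly price for $H_i$. Sell to him for $r_ic_i(s_i)$ if $b_i\ge r_i$. His allocation does not depend on any signal, and $\Ex[c_i(s_i)]=\Ex[c_i(\theta_i)]$ under every garbling. His payoff when chosen is thus $\mathbf 1[b_i\ge r_i](t_i-r_i)\Ex[c_i(\theta_i)]$, which truthfulness maximizes. The mechanism is IR, and its revenue at $\s$ is $\frac1n\sum_ic_i(s_i)\Ex[\varphi_i(t_i)]\ge\frac1n\Mye(\s)$.

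For the dependence on $k$, recall that each link in the lower bound enlarged the support of the belief. The next lemma shows that this was necessary.

\begin{lemma}\label{lem:overlap}
Fix a structure and garblings for the bidders other than $i$. If two values of $\sigma_i$ have intersecting supports, then they induce the same conditional law of $s_{-i}$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a value of $\sigma_i$ and let $\sigma(\theta)>0$. By (A2) and then (A1),
\[
\Pr(\sigma_{-i}\mid\sigma_i=\sigma)=\Pr(\sigma_{-i}\mid\sigma_i=\sigma,\theta_i=\theta)=\Pr(\sigma_{-i}\mid\theta_i=\theta).
\]
The right side does not depend on $\sigma$, and $s_{-i}$ is obtained from $\sigma_{-i}$ with independent randomness.
\end{proof}

Let $\rank(s)$ be the size of the support of $s$. We charge Myerson's prices at one random rank. Lower ranks get Vickrey's prices, which no pooling can beat, and higher ranks are excluded.

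\begin{mechanism}[The Random-Rank Auction]\label{mech:rank}
Draw $r$ uniformly from $\{1,\dots,k+1\}$, and draw independent uniform shades $\xi_i\in(0,1]$. In a proper environment, instead draw $r$ uniformly from $\{1,\dots,k\}$ and set all $\xi_i=1$. Sell to the highest positive score, where:
\begin{enumerate}
\item If $\rank(s_i)<r$, bidder $i$ has score $b_ic_i(s_i)$, and pays the highest other score if he wins.
\item If $\rank(s_i)=r$, he is Myerson-priced with rate $c_i(s_i)$ and shade $\xi_i$.
\item If $\rank(s_i)>r$, he has score $0$.
\end{enumerate}
\end{mechanism}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Mechanism~\ref{mech:rank} is regulated and IR, and its payments are nonnegative. It remains to prove that it is dominant-strategy IIC, with guarantee $1/(k+1)$ in general and $1/k$ in the proper case.

\medskip
\noindent\emph{Incentives.}
Fix $r$, $\xi_{-i}$ and the strategies of the bidders other than $i$. Then $s_{-i}$ determines the highest other score $y$ and the function $W$ of Lemma~\ref{lem:shade}. Given $\sigma_i=\sigma$ and $s_{-i}$, the truthful payoff of $i$ is $(t_ic_i(\sigma)-y)_+$ if $\rank(\sigma)<r$. It is $W(c_i(\sigma))$ if $\rank(\sigma)=r$, and $0$ otherwise.

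Consider any bid and garbling of bidder $i$. We compare it with truthfulness conditionally on the event that the garbling outputs a given $s$. Let $\alpha_\sigma=\Pr(\sigma_i=\sigma\mid s_i=s)$, and call $\sigma$ a \emph{component} if $\alpha_\sigma>0$. Since $s=\sum_\sigma\alpha_\sigma\sigma$, the support of $s$ contains that of every component. There are three cases.
\begin{itemize}
\item If $\rank(s)>r$, the deviation earns $0$, and truthfulness earns at least $0$.
\item Suppose every component has rank below $r$. Any winner pays at least $y$. By~\eqref{eq:suff}, the deviation therefore earns at most $(t_ic_i(\sigma)-y)_+$ given $\sigma_i=\sigma$ and $s_{-i}$. This is the truthful payoff.
\item Otherwise $\rank(s)=r$, and some component has the same support as $s$. This support meets the support of every component. By Lemma~\ref{lem:overlap}, $\sigma_i$ and $s_{-i}$ are independent given $s_i=s$. Hence the true conversion rate given $(s,s_{-i})$ is $c_i(s)$. Given $s_{-i}$, the deviation then earns at most
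\[
W(c_i(s))\le\sum_\sigma\alpha_\sigma W(c_i(\sigma)),
\]
by convexity. Every component has rank at most $r$, and $W(c)\le(t_ic-y)_+$. So the right side is at most the truthful payoff.
\end{itemize}

\noindent\emph{Revenue.}
Fix a truthful profile $\s$ and write $w_j=c_j(s_j)\varphi_j(t_j)$. Define the \emph{credit} of an outcome to be $w_j$ if a Myerson-priced bidder $j$ wins, and the payment collected otherwise. Credits are nonnegative, and by Theorem~\ref{thm:myerson} the expected credit equals the expected revenue. Fix $\types$, let $i$ maximize $w_i$, and assume $w_i>0$. It suffices to show that the credits, averaged over the shades and summed over all values of $r$, total at least $w_i$.

In the proper case take $r=\rank(s_i)$, so that $i$ has score $w_i$. The winner is either Myerson-priced with $w_j\ge w_i$, or has lower rank and pays at least $w_i$.

In the general case let $Y=\max_{j\ne i}t_jc_j(s_j)$, with $Y=0$ if $n=1$. No other score exceeds $Y$. For $r=\rank(s_i)$, bidder $i$ wins whenever $\xi_iw_i>Y$, so the expected credit is at least $(w_i-Y)_+$. For $r=k+1$ the mechanism is the Vickrey auction, which collects at least $\min\{t_ic_i(s_i),Y\}\ge\min\{w_i,Y\}$. The two amounts sum to $w_i$.
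\end{proof}

Combining this with Theorem~\ref{thm:main} for $t\equiv1$ gives the price of regulation.

\begin{corollary}\label{cor:price}
Consider the best guarantee of a regulated, dominant-strategy IIC and IR mechanism. Its worst case over proper environments with $n$ bidders and at most $k$ states is exactly $1/\min\{n,k\}$. Over all environments the worst case is exactly $1/n$ if $n\le k$, and lies between $1/(k+1)$ and $1/k$ otherwise.
\end{corollary}

Mechanism~\ref{mech:rank} relies on exact supports, and its purpose is to certify that the lower bound is tight. A platform may instead use one rule for all state spaces, which sees only bids and predicted conversion rates. Theorem~\ref{thm:main} applies to such a rule with $k=n$, so its worst-case guarantee is at most $1/n$.

\section{The Audited Meta Mechanism}\label{sec:audit}

We now let the auctioneer know the joint prior $g$, though not the bidders' experiments, and use it for a single purpose.

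\begin{mechanism}[The Audited Meta Mechanism]
Run a regulated mechanism $\mathcal M$ on $(\bids,\s)$. For each $i$, compute $\mu_i=\Pr(\theta_i=\cdot\mid\s)$ by~\eqref{eq:bayes}. If $\mu_i\ne s_i$, cancel the allocation and the payment of bidder $i$.
\end{mechanism}

\begin{theorem}\label{thm:audit}
Let $\mathcal M$ be a regulated mechanism that is ex-post IIC and IR on every independent structure. Then on every structure, its audited version is dominant-strategy IIC and IR, and has the same outcome as $\mathcal M$ when bidders are truthful.
\end{theorem}
\begin{proof}
Fix $t_i$ and $b_{-i}$, and let $U(s,s_{-i})=t_ic_i(s)x_i-p_i$, where $x_i$ and $p_i$ are those of $\mathcal M$ at bids $(t_i,b_{-i})$ and signals $(s,s_{-i})$. Consider independent structures in which the others are uninformed, with priors $s_{-i}$ and types $b_{-i}$. Taking $i$ uninformed with prior $s$ shows that $U\ge0$, and that no bid earns more than $U(s,s_{-i})$ when $s$ is the correct belief. Giving $i$ two possible signals and comparing truthfulness with silence shows that $U$ is convex in $s$.

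Now take any structure and any garblings of the others. By~\eqref{eq:suff}, $\mu_i=\Ex[\sigma_i\mid\s]$. A truthful bidder therefore always passes the audit and earns $\Ex[U(\sigma_i,s_{-i})]$. This also gives IR and the claim about outcomes. Under any deviation, his payoff given $\s$ is at most
\[
\mathbf 1[\mu_i=s_i]\,U(s_i,s_{-i})\ \le\ U(\mu_i,s_{-i})\ \le\ \Ex[U(\sigma_i,s_{-i})\mid\s],
\]
by nonnegativity and Jensen's inequality. The joint law of $(\sigma_i,s_{-i})$ does not depend on his strategy, so taking expectations completes the proof.
\end{proof}

\begin{corollary}
Every environment has an audited mechanism that is dominant-strategy IIC and IR and earns at least $\frac34\OPT$ on every structure. In a proper environment it earns $\OPT$.
\end{corollary}
\begin{proof}
Let $\mathcal M$ Myerson-price every bidder, with shades $1$ in the proper case and independent uniform shades otherwise. On an independent structure, $c_i(s_i)$ is the true rate given $\s$. So $\mathcal M$ is ex-post IIC and IR there, by Lemma~\ref{lem:shade} and Jensen's inequality, and Theorem~\ref{thm:audit} applies.

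By Theorem~\ref{thm:myerson}, the revenue is the expectation of the winner's $w_j=c_j(s_j)\varphi_j(t_j)$. With shades $1$ this is $\OPT$. With uniform shades, let $i$ maximize $w_i$, assume $w_i>0$, and fix the other shades. Write the highest other score as $aw_i$, where $a\in[0,1]$. Bidder $i$ wins with probability $1-a$, and otherwise the winner has $w_j\ge aw_i$. The expectation is at least $(1-a+a^2)w_i\ge\frac34w_i$.
\end{proof}

\section{Conclusion}

With reticent bidders and correlated data, a truthful ad auction that gives up cross-bidder inference can lose a factor $\min\{n,k\}$ of the revenue, and need never lose more than $\min\{n,k+1\}$. The loss comes from the inability to check an estimate against the other bidders' data. A rule that permits this check, and no other use of the joint prior, costs at most a constant factor.

Some questions remain. We do not know whether the term $k+1$ can be lowered to $k$ for distributions that are not proper. The audit is an exact test, and it would be useful to have a version for a joint prior that is only estimated. Finally, our lower bounds concern truthful mechanisms whose payments depend on bids and signals alone. They do not cover non-truthful mechanisms, or payments that depend on realized conversions in the spirit of~\cite{BBD}.

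\appendix

\section{Proof of Theorem~\ref{thm:expost}}\label{app:expost}

\noindent\textbf{The structure $\mathcal I$.}
Let $K=k-1$ and fix $\eps,\delta\in(0,1/2]$. All bidders have the marginal prior $\bar g$ given by
\[
\bar g(\{0,\dots,m\})=G_m:=\delta\eps^{K-1-m}\quad(0\le m\le K-1),\qquad\bar g(K)=1-\delta .
\]
For $m\le K-1$, let $z_m$ be $\bar g$ conditioned on $\{0,\dots,m\}$. Then $z_0=e_0$, $z_m=\eps z_{m-1}+(1-\eps)e_m$, and $c(z_m)=\eps^m=G_0/G_m$.

In $\mathcal I$ the bidders are independent. Each draws $m$ uniformly from $\{0,\dots,K-1\}$. If his state is at most $m$, he learns only this fact. Otherwise he learns the state. His signal is thus $z_m$ with probability $G_m/K$, and is otherwise one of $e_1,\dots,e_K$. Each of these has positive probability, and $e_K$ has probability $1-\delta$.

Let $y=(e_K,\dots,e_K)$ be a profile of rivals. For $1\le m\le K-1$ and $J\subseteq[n]$, let $S^{m,J}$ be the profile in which the bidders in $J$ hold $z_m$ and all others hold $e_m$. Every profile $(z_m,y)$ and $S^{m,J}$ has positive probability in $\mathcal I$. So~\eqref{eq:feas} holds at these profiles, and the payments there have a nonnegative sum.

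\medskip
\noindent\textbf{Correlated structures with the same marginals.}
Fix $i$, $m\in\{1,\dots,K-1\}$ and $J\subseteq[n]\setminus\{i\}$. Let each bidder observe the cell of his state in a partition. Bidder $i$ has the cell $\{0,\dots,m-1\}$, and each bidder in $J$ has the cell $\{0,\dots,m\}$. All other cells of all bidders are singletons.

Couple the cell of each $h\ne i$ with the cell of $i$, preserving their laws under $\bar g$, so that two conditions hold. When $i$ has cell $\{0,\dots,m-1\}$, bidder $h$ has cell $\{K\}$. When $i$ has cell $\{m\}$, bidder $h$ has the cell containing $m$. Such a coupling exists because these two cells of $h$ are distinct, and their probabilities are $1-\delta\ge G_{m-1}$ and at least $\bar g(m)$. Draw the rivals' cells independently given the cell of $i$. Then draw each state independently from $\bar g$ conditioned on its cell. This structure has marginals $\bar g$ and satisfies (A1) and (A2).

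With truthful rivals, Lemma~\ref{lem:pool} applies to $\sigma=z_{m-1}$, $o=e_m$ and $\alpha=\eps$. Here $\nu$ and $\nu'$ are the point masses on $y$ and $S^{m,J}_{-i}$. It gives
\begin{equation}\label{eq:link2}
u_i(z_{m-1},y)-u_i(z_m,y)\ \ge\ (1-\eps)\Big(q_i(z_m,y)-q_i(S^{m,J\cup\{i\}})+\eps^{-m}\bar p_i(S^{m,J})\Big).
\end{equation}

\medskip
\noindent\textbf{Averaging.}
Choose $(i,J)$ uniformly among the pairs with $|J|=\ell$ and $i\notin J$. Given $J\cup\{i\}$, the bidder $i$ is uniform in that set. By~\eqref{eq:feas}, the mean of $q_i(S^{m,J\cup\{i\}})$ is therefore at most $1/(\ell+1)$.

Without subsidies the last term of~\eqref{eq:link2} vanishes, and we take $\ell=n-1$ and $\kappa=1/n$. With subsidies, the absence of a deficit and~\eqref{eq:feas} give
\[
-\sum_{i\notin J}\bar p_i(S^{m,J})\le\sum_{j\in J}\bar p_j(S^{m,J})\le\eps^m .
\]
So the mean of $-\eps^{-m}\bar p_i(S^{m,J})$ is at most $1/(n-\ell)$. In this case we take $\ell=\lfloor n/2\rfloor$ and $\kappa=4/n\ge\frac1{\ell+1}+\frac1{n-\ell}$.

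Let $\bar u_m$ and $\bar q_m$ be the averages over $i$ of $u_i(z_m,y)$ and $q_i(z_m,y)$. In both cases, \eqref{eq:link2} yields $\bar u_{m-1}-\bar u_m\ge(1-\eps)(\bar q_m-\kappa)$. Summing over $m$ and using~\eqref{eq:feas}, we get
\[
1-\bar q_0\ \ge\ \bar u_0\ \ge\ (1-\eps)\sum_{m=1}^{K-1}(\bar q_m-\kappa).
\]
Also $\bar q_0\ge0$, since the rivals in $y$ pay at most $0$ and there is no deficit. Hence
\begin{equation}\label{eq:avg}
\frac1K\sum_{m=0}^{K-1}\bar q_m\ \le\ \kappa+\frac1{(1-\eps)K}.
\end{equation}

\medskip
\noindent\textbf{Revenue on $\mathcal I$.}
The rivals of a given bidder hold $y$ with probability $\pi=(1-\delta)^{n-1}$, independently of his signal. By IR, a bidder with rate zero pays at most $0$, and $q_i\le1$ at every other profile of $\mathcal I$. Since $G_mc(z_m)=G_0$, the revenue is at most
\[
nG_0\Big(\frac\pi K\sum_{m=0}^{K-1}\bar q_m+1-\pi\Big).
\]
The $n$ events in which one bidder has a positive rate and his rivals hold $y$ are disjoint, so $\OPT\ge nG_0\pi R$. By~\eqref{eq:avg}, the ratio of the revenue to $\OPT$ is at most
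\[
\frac1R\Big(\kappa+\frac1{(1-\eps)(k-1)}+\frac{1-\pi}\pi\Big).
\]
Taking $\eps$ and $\delta$ small enough, depending only on $n$, $k$ and $\eta$, proves the theorem. \qed

\end{document}
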